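# Dimension-Free Convergence of Top-K and Low-Rank SGD with Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** With error feedback, Top-$K$ sparsification and low-rank truncation often train as fast as uncompressed SGD while sending a tiny part of each gradient. The standard theory does not explain this. It describes both operators by the contraction factor $K/d$, which they share with random sparsification, so its bounds grow with the dimension $d$. We remove $d$ from the theory of the unmodified algorithm. For losses that are smooth in the max norm (for Top-$K$) or in the spectral norm (for low rank), we prove dimension-free rates whose leading term is that of uncompressed SGD. These hold even for $K=1$, with no assumption of sparsity, bounded gradients or similar data. For Top-$K$ on nonconvex losses, we determine the worst-case number of rounds up to an absolute constant. At high accuracy, no zero-respecting method does better by more than logarithmic factors, even without compression. On the same class, random sparsification with $n$ workers needs $\Omega(d/(nK))$ rounds.

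**Keywords:** Error Feedback · Top-$K$ Sparsification · Low-Rank Compression · Distributed Optimization · Lower Bounds.

## 1 Introduction

Large models are trained by many workers, and exchanging gradients is often the slowest part of a training step. A common remedy is to send only the $K$ largest coordinates of the gradient [1, 24], or a low-rank approximation of it [27]. Each worker stores the unsent part and adds it to its next gradient. This mechanism is called error feedback [20].

However, the guarantees for this method are much weaker than its observed performance. Take $n$ workers with $L$-smooth losses, initial gap $\Delta$, noise variance $\sigma^2$ and gradient dissimilarity $\zeta^2$. The standard bound [23, 25] on the number of rounds needed to reach gradient norm $\epsilon$ is

$$
O\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{L\Delta}{\epsilon^3}\Big(\sqrt{\tfrac dK}\,\sigma+\tfrac dK\,\zeta\Big)+\frac dK\cdot\frac{L\Delta}{\epsilon^2}\right). \tag{1}
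$$

The same bound holds when the $K$ coordinates are chosen at random. It is also uninformative during the first $d/K$ rounds.

Explaining the advantage of greedy compression is a recognized open problem. Richtárik et al. [16] discuss it in detail and prove an advantage when each feature is held by few workers. For dense gradients, their bound is again proportional to $d$.

The max norm and the spectral norm are natural tools here, because they are exactly the norms that greedy compression targets. The obstacle is that it does not contract them. Removing $K<d$ coordinates from the all-ones vector leaves its max norm unchanged. We show that contraction is unnecessary.

**Contributions.**

- **A dimension-free memory bound.** In Section 4, we replace contraction by an inequality that Top-$K$ and truncated SVD satisfy for every input. It bounds the time-averaged max norm of the memory, even when its Euclidean norm is large.
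- **Convergence of the unmodified algorithm.** In Section 5, we prove dimension-free rates for nonconvex and convex losses. The nonconvex theorem contains (1) as its worst case. A further theorem covers Euclidean smoothness when the mean gradients have bounded $\ell_1$ norm.
- **Matching lower bounds.** In Section 6, we show that every term of the dimension-free nonconvex rate is necessary for Top-$K$. We also compare Top-$K$ with uncompressed methods and with random sparsification.

## 2 Related Work

We review three lines of work.

### 2.1 Error Feedback with Contractive Compressors

The analyses in [23, 24, 25] combine Euclidean contraction with a virtual iterate that undoes the compression. We use this virtual iterate as well. Later methods, including EF21 [17], its momentum variant [9] and EControl [10], remove the dependence on $\zeta$. Thomsen et al. [26] give tight worst-case analyses. These results cover all contractive compressors, so they retain the factor $d/K$. Our analysis uses a property that random sparsification lacks.

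### 2.2 Refined Analyses of Compression

Sharper bounds for Top-$K$ are known under an assumption on the distribution of the accumulated coordinates [21], or under rare features [16]. Sahu et al. [19] analyze a fixed threshold, whose error bound is proportional to $d$. Moayedikia [14] gives dimension-free buffer bounds for a different recursion, based on compressed momentum.

Other algorithms can also reduce or avoid the dependence on $d$. They use importance sampling [28], known smoothness matrices [18], or dense random projections with shared randomness [29]. Our subject is the classical algorithm, whose compressor is deterministic and knows nothing about the loss.

### 2.3 Non-Euclidean Geometry

Max-norm and spectral-norm smoothness are standard in the study of sign and spectral descent [3, 5]. The technique of measuring the memory in the max norm was used by Beikmohammadi et al. [4] for $Q$-learning. Gruntkowska et al. [12] allow general norms; see also [22]. These works assume contraction in the chosen norm. For Top-$K$ and truncated SVD, the resulting factor depends on the input and can vanish.

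Greedy removal also appears in cup games [7], where the worst-case backlog is logarithmic in the number of cups. Our bound is a time average, has no logarithm, and covers noise and matrices.

### 2.4 Notation

We treat two settings together.

- In the *vector setting*, variables lie in $\mathbb R^d$ and $\|\cdot\|_p$ is the $\ell_p$ norm. An *atom* is one coordinate.
- In the *matrix setting*, variables are matrices with smaller side $d$, and $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values. An *atom* is a rank-one matrix.

In both settings,

$$
\langle u,v\rangle\le\|u\|_1\|v\|_\infty,\qquad \|v\|_\infty\le\|v\|_2\le\|v\|_1,\qquad \|v\|_1\le\sqrt d\,\|v\|_2\le d\,\|v\|_\infty .
$$

A bar denotes the average over workers. The symbols $O,\Omega,\Theta$ hide only absolute constants.

## 3 Preliminaries and Background

### 3.1 Distributed Problem and Smoothness

We minimize $f=\frac1n\sum_{i=1}^nf_i$, where worker $i$ holds the differentiable loss $f_i$. We write $f^\star=\inf f$ and assume $f(x_0)-f^\star\le\Delta$.

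**Assumption 1.** For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le L_\infty\|x-y\|_\infty$.

Under this assumption, we let $L,H\le L_\infty$ be constants such that

$$
\|\nabla f(x)-\nabla f(y)\|_2\le\min\{L\|x-y\|_2,\ H\|x-y\|_\infty\}.
$$

One can always take $L=H=L_\infty$. Conversely, if every $f_i$ is $L$-smooth in the Euclidean norm, one can take $H=\sqrt d\,L$ and $L_\infty=dL$.

The constant $L_\infty$ can be far smaller than $dL$. Consider softmax regression with weight matrix $W$ and input $a$. The second derivative of the loss in a direction $U$ is a variance of the entries of $Ua$, so it is at most $\|Ua\|_\infty^2$. Hence $L_\infty\le\max_i\mathbb E_i\|a\|_1^2$ in the vector setting, and $L_\infty\le\max_i\mathbb E_i\|a\|_2^2$ in the matrix setting, where $\mathbb E_i$ averages over the data of worker $i$. For normalized inputs, these bounds do not depend on the numbers of classes or features. The gradients may nevertheless be dense and of high rank.

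### 3.2 Stochastic Gradients

**Assumption 2.** In round $t$, worker $i$ observes $g_t^{(i)}=\nabla f_i(x_t)+\xi_t^{(i)}$. Given the past, the $\xi_t^{(i)}$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_t^{(i)}\|_2^2\le\sigma^2$.

This is the usual Euclidean variance bound, so the noise may be dense.

### 3.3 Gradient Growth

In the style of [13], we describe the local gradients by constants $A,B,G\ge0$ such that, for all $x$,

$$
\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|_1^2\le2A\,(f(x)-f^\star)+B\|\nabla f(x)\|_2^2+G^2. \tag{2}
$$

If the local losses are bounded below, then (2) follows from Assumption 1. Indeed, by Lemma 3 in the appendix, it holds with

$$
A=L_\infty,\qquad B=0,\qquad G^2=2L_\infty\Big(f^\star-\frac1n\sum_i\inf f_i\Big). \tag{3}
$$

## 4 EF-SGD

We study the classical method [20, 24] with a constant step size.

> **Algorithm 1: SGD with error feedback (EF-SGD)**
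>
> **Inputs:** step size $\eta$, number of rounds $T$, compressor $\mathcal C$, initial point $x_0$.
>
> **Initialization:** $e_0^{(i)}=0$ for every worker $i$.
>
> **For** $t=0,\dots,T-1$:
> 1. Each worker sends $h_t^{(i)}=\mathcal C(e_t^{(i)}+g_t^{(i)})$.
> 2. Each worker sets $e_{t+1}^{(i)}=e_t^{(i)}+g_t^{(i)}-h_t^{(i)}$.
> 3. The server broadcasts $\bar h_t$, and all workers set $x_{t+1}=x_t-\eta\bar h_t$.

With the compressors below, each worker sends at most $K$ atoms per round. The broadcast has at most $nK$ atoms.

### 4.1 Compression Options for EF-SGD

Let $1\le K\le d$. Top-$K$ keeps the $K$ entries of largest magnitude, breaking ties by index. Rank-$K$ keeps the $K$ leading terms of a singular value decomposition. The following property takes the place of contraction.

**Definition 1 (Greedy compressor).** A map $\mathcal C$ is *$K$-greedy* if, for all $v$ and $a$, the residual $r=v-\mathcal C(v)$ satisfies

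$$
\|r\|_2^2+K\|r\|_\infty^2\le\|v-a\|_2^2+2\|r\|_\infty\|a\|_1. \tag{4}
$$

**Lemma 1.** *Top-$K$ is $K$-greedy in the vector setting. Rank-$K$ is $K$-greedy in the matrix setting.*

We apply (4) with $a$ equal to the mean gradient. The Euclidean terms then telescope, and only the max norm remains.

**Lemma 2.** *Run Algorithm 1 with a $K$-greedy compressor under Assumption 2. For every worker $i$ and every $\tau\le T$,*

$$
\sum_{t<\tau}\mathbb E\|e_t^{(i)}\|_\infty^2\le\frac{2\tau\sigma^2}K+\frac4{K^2}\sum_{t<\tau}\mathbb E\|\nabla f_i(x_t)\|_1^2 .
$$

## 5 Convergence Analysis

For nonconvex losses, we measure accuracy by

$$
\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_2^2 .
$$

We assume $\epsilon^2\le2L\Delta$, since otherwise $\|\nabla f(x_0)\|_2\le\epsilon$ already.

### 5.1 EF-SGD with Nonconvex Losses

**Theorem 1.** *Let Assumptions 1 and 2 and condition (2) hold. Run Algorithm 1 with a $K$-greedy compressor and*

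$$
\eta\le\min\left\{\frac1{2L},\ \frac K{4L_\infty},\ \frac K{4H\sqrt B},\ \Big(\frac{K^2}{32H^2AT}\Big)^{1/3}\right\},
$$

*where $1/0=\infty$. Then*

$$
\mathcal E_T\le\frac{8\Delta}{\eta T}+\frac{4\eta L\sigma^2}n+16\eta^2H^2\Big(\frac{\sigma^2}K+\frac{4G^2}{K^2}\Big).
$$

*In particular, a suitable $\eta$ gives $\mathcal E_T\le\epsilon^2$ with $T=O(\Lambda\Delta/\epsilon^2)$, where*

$$
\Lambda=L+\frac{L_\infty+H\sqrt B}K+\frac{L\sigma^2}{n\epsilon^2}+\frac H\epsilon\Big(\frac\sigma{\sqrt K}+\frac{\sqrt{G^2+A\Delta}}K\Big).
$$

**Discussions on Theorem 1:** First, the dimension does not appear. Second, the leading term $L\Delta\sigma^2/(n\epsilon^4)$ is that of uncompressed SGD, with the Euclidean constant $L$ and linear speedup in $n$. Third, the theorem contains the classical bound. Suppose that each $f_i$ is $L$-smooth and $\frac1n\sum_i\|\nabla f_i-\nabla f\|_2^2\le\zeta^2$. Then we may take $L_\infty=dL$, $H=\sqrt d\,L$ and $(A,B,G^2)=(0,d,d\zeta^2)$, which gives (1).

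Using (3) instead removes any need for bounded gradients or similar data.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $f(x_0)-\frac1n\sum_i\inf f_i\le\Delta$. With a $K$-greedy compressor and a suitable $\eta$, Algorithm 1 attains $\mathcal E_T\le\epsilon^2$ with*

$$
T=O\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{L_\infty\Delta\,\sigma}{\sqrt K\,\epsilon^3}+\frac{(L_\infty\Delta)^{3/2}}{K\epsilon^3}+\frac{L\Delta}{\epsilon^2}\right).
$$

For nonnegative losses, one can take $\Delta=f(x_0)$.

### 5.2 EF-SGD with Convex Losses

**Theorem 2.** *Let Assumptions 1 and 2 hold, let each $f_i$ be convex, and let $x^\star$ minimize $f$. Set $D=\|x_0-x^\star\|_2$ and $G_\star^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|_1^2$. Run Algorithm 1 with a $K$-greedy compressor and $\eta\le\min\{\frac1{4L},\frac K{12L_\infty}\}$. Then $\hat x=\frac1T\sum_{t<T}x_t$ satisfies*

$$
\mathbb Ef(\hat x)-f^\star\le\frac{2D^2}{\eta T}+\frac{2\eta\sigma^2}n+16\eta^2L_\infty\Big(\frac{\sigma^2}K+\frac{4G_\star^2}{K^2}\Big).
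$$

**Discussions on Theorem 2:** Suppose that gradients are exact and the workers share a minimizer. Then $O((L+L_\infty/K)D^2/\epsilon)$ rounds suffice for error $\epsilon$. Thus $K\ge L_\infty/L$ atoms per round already give the bound of gradient descent. The contraction analysis reaches this bound only when $K$ is of order $d$.

Under strong convexity, $G_\star$ can be removed by the familiar device of gradient shifts, as in [11]. We divide the run into epochs. At the start $\tilde x$ of an epoch, the workers exchange their full gradients once. They then run Algorithm 1 from $\tilde x$ on the losses $f_i(x)-\langle\nabla f_i(\tilde x)-\nabla f(\tilde x),x\rangle$. The next epoch starts at $\hat x$.

**Corollary 2.** *In the setting of Theorem 2, let $\sigma=0$ and let $f$ be $\mu$-strongly convex in the Euclidean norm. With Top-$1$ or Rank-$1$, this scheme halves $f-f^\star$ in each epoch, while each worker sends $O(L_\infty/\mu)$ atoms.*

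The corresponding bound for gradient descent is $O(dL/\mu)$ atoms.

### 5.3 EF-SGD with Euclidean Smoothness

The next theorem does not use Assumption 1.

**Theorem 3.** *Let $f$ be $L$-smooth in the Euclidean norm. Let Assumption 2 hold, and let (2) hold with $A=B=0$. Run Algorithm 1 with Top-$K$ or Rank-$K$ and $\eta\le1/(2L)$. Then*

$$
\mathcal E_T\le\frac{4\Delta}{\eta T}+600\,\eta L\Big(\sigma+\frac G{\sqrt K}\Big)^2 .
$$

**Discussions on Theorem 3:** First, $O(L\Delta/\epsilon^2+L\Delta(\sigma^2+G^2/K)/\epsilon^4)$ rounds suffice. For $K\ge G^2/\sigma^2$, this is the rate of single-worker SGD, although the bound gives no speedup in $n$. Second, the usual virtual iterate can be far from $x_t$ in the Euclidean norm. The proof therefore uses a virtual iterate that forgets old compression errors. The algorithm itself is unchanged.

## 6 Lower Bounds

We work in the vector setting with $x_0=0$. Let $\mathcal F$ be the class of instances, in any dimension $d\ge K$, that satisfy the hypotheses of Corollary 1 for given $L_\infty,\Delta,\sigma$. Write $N=L_\infty\Delta/\epsilon^2$.

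### 6.1 Exact Complexity of Top-$K$

**Theorem 4.** *Let $n$ be even and $N\ge32$. Let $T^\star$ be the least $T$ for which Algorithm 1 with Top-$K$ and some $\eta>0$ attains $\mathcal E_T\le\epsilon^2$ on all of $\mathcal F$. Then*

$$
T^\star=\Theta\left(N\Big(1+\frac{\sigma^2}{n\epsilon^2}+\frac\sigma{\sqrt K\,\epsilon}+\frac{\sqrt N}K\Big)\right).
$$

### 6.2 Comparison with Uncompressed Methods

Consider methods in which each worker queries one stochastic gradient per round and communication is unlimited. Such a method is *zero-respecting* [2, 6] if its queries and its output use only coordinates that were nonzero in gradients from earlier rounds.

**Theorem 5.** *Let $N\ge1440$. A zero-respecting method whose output satisfies $\mathbb E\|\nabla f(\hat x)\|_2^2\le\epsilon^2$ on all of $\mathcal F$ needs*

$$
\Omega\left(\frac N{\log^7N}\Big(1+\frac{\sigma^2}{n\epsilon^2}\Big)\right)\ \text{rounds}.
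$$

The hard function of [2, 6] does not give this bound, because its max-norm smoothness grows linearly with its length. We construct one whose max-norm smoothness is polylogarithmic.

By Corollary 1 and Theorem 5, Top-$K$ is optimal among these methods, up to logarithmic factors, whenever

$$
\epsilon\le\min\Big\{\frac{\sqrt K\,\sigma}n,\ \frac{K\sigma^2}{n\sqrt{L_\infty\Delta}}\Big\}.
$$

This threshold does not depend on $d$.

### 6.3 Comparison with Random Sparsification

**Proposition 1.** *Let $N\ge32$. In Algorithm 1, let each worker send at most $K$ coordinates per round, possibly rescaled, at positions chosen independently of the instance. For every $d$, some instance in $\mathcal F$ of dimension $d$ has $\mathcal E_T>\epsilon^2$ whenever $T\le d/(2nK)$.*

This covers random and round-robin sparsification. Hence no analysis that uses only the contraction factor $K/d$ can prove Corollary 1.

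## 7 Conclusion

Top-$K$ and Rank-$K$ do not contract the max norm or the spectral norm, but they keep the memory small in these norms on average over time. This gives dimension-free rates for classical error feedback. For Top-$K$ on max-norm smooth nonconvex losses, the rate is exact up to a constant, and it separates greedy from random sparsification by an arbitrarily large factor. We have not proved matching lower bounds for Theorems 2 and 3. Our low-rank results assume an exact truncated SVD.

## A Proof of Main Results

### A.1 Useful Lemmas

We begin with a standard fact.

**Lemma 3.** *Let $\phi$ be bounded below, and let $\nabla\phi$ be $\ell$-Lipschitz from a norm $\|\cdot\|$ to its dual $\|\cdot\|_*$. Then $\|\nabla\phi(x)\|_*^2\le2\ell(\phi(x)-\inf\phi)$.*

*Proof.* We have $\inf\phi\le\phi(x)+\langle\nabla\phi(x),u\rangle+\frac\ell2\|u\|^2$ for every $u$. Minimize over $u$. ∎

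**Proof of Lemma 1.** Let $\theta=\|r\|_\infty$. Let $c$ be obtained from $v$ by clipping each entry, or each singular value, to magnitude at most $\theta$. The $K$ selected magnitudes are at least $\theta$, and the others are at most $\theta$. Therefore

$$
\|c\|_\infty\le\theta,\qquad\|c\|_2^2=\|r\|_2^2+K\theta^2,\qquad\langle v,c\rangle\ge\|c\|_2^2 .
$$

Expanding $\|v-a-c\|_2^2\ge0$ gives

$$
\|v-a\|_2^2\ge2\langle v,c\rangle-2\langle a,c\rangle-\|c\|_2^2\ge\|c\|_2^2-2\theta\|a\|_1 .
$$

This is (4). ∎

**Proof of Lemma 2.** Drop the worker index, and write $a_t=\nabla f_i(x_t)$. We may assume that the right side of the claim is finite. Taking $a=0$ in (4) gives $\|e_{t+1}\|_2\le\|e_t+g_t\|_2$, so all moments below are finite.

Apply (4) with $v=e_t+g_t$ and $a=a_t$, and use $2\theta\|a\|_1\le\frac K2\theta^2+\frac2K\|a\|_1^2$. This gives

$$
\|e_{t+1}\|_2^2+\frac K2\|e_{t+1}\|_\infty^2\le\|e_t+\xi_t\|_2^2+\frac2K\|a_t\|_1^2 .
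$$

By Assumption 2, $\mathbb E\|e_t+\xi_t\|_2^2\le\mathbb E\|e_t\|_2^2+\sigma^2$. Take expectations, sum over $t<\tau$, and use $e_0=0$. ∎

For the next two proofs, define $z_t=x_t-\eta\bar e_t$ and $S_\tau=\sum_{t<\tau}\mathbb E\|\bar e_t\|_\infty^2$. Then $z_0=x_0$ and $z_{t+1}=z_t-\eta\bar g_t$. Since the gradients are Lipschitz, all second moments are finite by induction. Lemma 2 and Jensen's inequality give

$$
S_\tau\le\frac{2\tau\sigma^2}K+\frac4{K^2}\sum_{t<\tau}\frac1n\sum_i\mathbb E\|\nabla f_i(x_t)\|_1^2. \tag{5}
$$

### A.2 Proof of Theorem 1 and Corollary 1

Write $p_t=\mathbb Ef(z_t)-f^\star$ and $q_t=\mathbb E\|\nabla f(z_t)\|_2^2$. Assumption 1 gives

$$
\|\nabla f_i(x_t)\|_1^2\le2\|\nabla f_i(z_t)\|_1^2+2\eta^2L_\infty^2\|\bar e_t\|_\infty^2 .
$$

Insert this into (5) and apply (2) at $z_t$. Since $8\eta^2L_\infty^2/K^2\le\frac12$, we obtain

$$
S_\tau\le\frac{4\tau\sigma^2}K+\frac{16}{K^2}\sum_{t<\tau}(2Ap_t+Bq_t+G^2). \tag{6}
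$$

Euclidean smoothness gives

$$
p_{t+1}\le p_t-\eta\,\mathbb E\langle\nabla f(z_t),\nabla f(x_t)\rangle+\frac{L\eta^2}2\Big(\mathbb E\|\nabla f(x_t)\|_2^2+\frac{\sigma^2}n\Big).
$$

Use the identity $2\langle u,v\rangle=\|u\|_2^2+\|v\|_2^2-\|u-v\|_2^2$, the bound $\|\nabla f(z_t)-\nabla f(x_t)\|_2\le\eta H\|\bar e_t\|_\infty$, and $\eta L\le\frac12$. Summing over $t<\tau$ yields

$$
p_\tau+\frac\eta4\sum_{t<\tau}\mathbb E\|\nabla f(x_t)\|_2^2+\frac\eta2\sum_{t<\tau}q_t\le\Delta+\frac{\tau L\eta^2\sigma^2}{2n}+\frac{\eta^3H^2}2S_\tau .
$$

Now substitute (6). On the right, the coefficient of each $q_t$ is $8\eta^3H^2B/K^2\le\eta/2$. The coefficient of each $p_t$ is $16\eta^3H^2A/K^2\le1/(2T)$. Hence, for every $\tau\le T$,

$$
p_\tau+\frac\eta4\sum_{t<\tau}\mathbb E\|\nabla f(x_t)\|_2^2\le R+\frac12\max_{t\le T}p_t,
$$

where

$$
R=\Delta+\frac{TL\eta^2\sigma^2}{2n}+2T\eta^3H^2\Big(\frac{\sigma^2}K+\frac{4G^2}{K^2}\Big).
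$$

Maximizing over $\tau$ gives $\max_tp_t\le2R$. The case $\tau=T$ then gives $\mathcal E_T\le8R/(\eta T)$, which is the first claim.

For the second claim, take $\eta=1/(46\Lambda)$ and $T=\lceil32\Delta/(\eta\epsilon^2)\rceil$. The first three step-size conditions are immediate. Since $\epsilon^2\le2L\Delta$, we have $T\le64\Delta/(\eta\epsilon^2)$. Therefore

$$
\frac{32\eta^3H^2AT}{K^2}\le\frac{2048\,\eta^2H^2A\Delta}{K^2\epsilon^2}\le\frac{2048}{46^2}<1,
$$

which is the fourth condition. The error is at most $(\frac14+\frac4{46}+\frac{80}{46^2})\epsilon^2<\epsilon^2$.

For Corollary 1, the constants (3) satisfy $G^2+A\Delta\le3L_\infty\Delta$. Use $H\le L_\infty$. The term $L_\infty\Delta/(K\epsilon^2)$ is absorbed because $\epsilon^2\le2L_\infty\Delta$. ∎

### A.3 Proof of Theorem 2 and Corollary 2

Write $F_t=f(x_t)-f^\star$. Lemma 3 gives $\|\nabla f(x_t)\|_1^2\le2L_\infty F_t$ and $\|\nabla f(x_t)\|_2^2\le2LF_t$. By convexity,

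$$
\langle\nabla f(x_t),z_t-x^\star\rangle\ge F_t-\eta\sqrt{2L_\infty F_t}\,\|\bar e_t\|_\infty\ge\tfrac34F_t-2\eta^2L_\infty\|\bar e_t\|_\infty^2 .
$$

Expand $\|z_{t+1}-x^\star\|_2^2$, use $\eta L\le\frac14$, and sum over $t<T$. We obtain

$$
\eta\sum_{t<T}\mathbb EF_t\le D^2+\frac{T\eta^2\sigma^2}n+4\eta^3L_\infty S_T. \tag{7}
$$

The convex function $f_i-\langle\nabla f_i(x^\star),\cdot\rangle$ is minimized at $x^\star$. Applying Lemma 3 to it and averaging over $i$ gives

$$
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|_1^2\le2L_\infty(f(x)-f^\star). \tag{8}
$$

Hence $\frac1n\sum_i\|\nabla f_i(x_t)\|_1^2\le2G_\star^2+4L_\infty F_t$. Insert this into (5), and then into (7). The coefficient of $\sum_t\mathbb EF_t$ on the right is $64\eta^3L_\infty^2/K^2\le\eta/2$. Therefore

$$
\frac\eta2\sum_{t<T}\mathbb EF_t\le D^2+\frac{T\eta^2\sigma^2}n+8T\eta^3L_\infty\Big(\frac{\sigma^2}K+\frac{4G_\star^2}{K^2}\Big).
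$$

Jensen's inequality proves the theorem.

For Corollary 2, let $\tilde F=f(\tilde x)-f^\star$. The shifted losses are convex, satisfy Assumption 1, and average to $f$. By (8) and Lemma 3, they have $G_\star^2\le8L_\infty\tilde F$. Also $D^2\le2\tilde F/\mu$. With $\eta=1/(46L_\infty)$ and $T=\lceil16/(\eta\mu)\rceil$, the theorem gives error at most $(\frac14+\frac{512}{46^2})\tilde F\le\tilde F/2$.

An epoch costs at most $d+T$ atoms per worker. To bound $d$, take $u$ with $\|u\|_\infty=1$ and $\|u\|_2^2=d$. Then $\mu d\le\langle\nabla f(x+u)-\nabla f(x),u\rangle\le L_\infty$. ∎

### A.4 Proof of Theorem 3

Let $\beta=\eta L$, $\Gamma=G+\sqrt K\sigma$ and $a_t^{(i)}=\nabla f_i(x_t)$. For a family $u=(u_t^{(i)})$, define

$$
[u]_p^2=\frac1{nT}\sum_i\sum_{t<T}\mathbb E\|u_t^{(i)}\|_p^2,\qquad(\mathcal Su)_t^{(i)}=\sum_{s<t}(1-\beta)^{t-1-s}u_s^{(i)} .
$$

The filter $\mathcal S$ is a sum of time shifts with total weight at most $1/\beta$. Thus $[\mathcal Su]_p\le[u]_p/\beta$.

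*Step 1: messages.* Lemma 2 gives $[e]_\infty\le2\Gamma/K$. The quantity $\|\mathcal C(v)\|_1$ is the sum of the $K$ largest magnitudes or singular values of $v$, which is a norm. Hence, for each worker,

$$
\|h_t\|_1\le K\|e_t\|_\infty+\|a_t\|_1+\sqrt K\|\xi_t\|_2 .
$$

It follows that $[h]_1\le3\Gamma$ and $[a-h]_1\le4\Gamma$.

*Step 2: filtered error.* Let $w=\mathcal S(g-h)$. Since $g_t-h_t=e_{t+1}-e_t$, induction on $t$ gives $w=e-\beta\mathcal Se$. Therefore $[w]_\infty\le4\Gamma/K$.

We also have $w=\mathcal S(a-h)+\mathcal S\xi$. Here $[\mathcal S(a-h)]_1\le4\Gamma/\beta$. Orthogonality of martingale differences gives $[\mathcal S\xi]_2^2\le\sigma^2/\beta$. Pairing this decomposition with $w$ yields

$$
[w]_2^2\le[w]_\infty[\mathcal S(a-h)]_1+\tfrac12[w]_2^2+\tfrac12[\mathcal S\xi]_2^2 .
$$

Since $\sigma^2\le\Gamma^2/K$, we conclude that $[w]_2^2\le33\Gamma^2/(K\beta)$.

*Step 3: descent.* Let $y_t=x_t-\eta\bar w_t$ and $b_t=\nabla f(x_t)-\beta\bar w_t$. Both are determined before round $t$. We have $y_0=x_0$ and

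$$
y_{t+1}=y_t-\eta(b_t+\bar\xi_t),\qquad\|\nabla f(y_t)-b_t\|_2\le2\beta\|\bar w_t\|_2 .
$$

Thus $\langle\nabla f(y_t),b_t\rangle\ge\frac34\|b_t\|_2^2-4\beta^2\|\bar w_t\|_2^2$. Smoothness and $\beta\le\frac12$ give

$$
\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\eta2\mathbb E\|b_t\|_2^2+4\eta\beta^2\mathbb E\|\bar w_t\|_2^2+\frac{\eta\beta\sigma^2}{2n}.
$$

Sum over $t$, and use $\|\nabla f(x_t)\|_2^2\le2\|b_t\|_2^2+2\beta^2\|\bar w_t\|_2^2$. We obtain

$$
\mathcal E_T\le\frac{4\Delta}{\eta T}+\frac{2\beta\sigma^2}n+18\beta^2[w]_2^2\le\frac{4\Delta}{\eta T}+\frac{600\beta\Gamma^2}K. \qquad∎
$$

### A.5 Proof of Theorem 4 and Proposition 1

The upper bound is Corollary 1 with $L=H=L_\infty$. For the lower bound, write $\ell=L_\infty$, and suppose that $(\eta,T)$ succeeds on all of $\mathcal F$. Each instance below has a distinguished coordinate $y$. In Steps 1 and 2, all other gradient entries are zero, so compression is lossless.

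*Step 1: the product $\eta T$ must be large.* Take exact gradients and $f_i=\varphi(y)$. Let $\varphi'=-2\epsilon$ for $y\le\Delta/(4\epsilon)$. Beyond that point, let $\varphi'$ increase at rate $\ell$ until it reaches zero, and then stay zero. The gap is $\Delta/2+2\epsilon^2/\ell\le\Delta$.

On the linear part, $y_t=2\epsilon\eta t$. Success requires leaving this part, so

$$
T-1>\frac\Delta{8\eta\epsilon^2}\ge\frac4{\eta\ell}. \tag{9}
$$

*Step 2: noise limits $\eta$.* Take $f_i=\ell y^2/2$, with independent uniform noise $\pm\sigma$ in coordinate $y$. Then

$$
\mathbb Ey_t^2=\frac{\eta^2\sigma^2}n\sum_{j<t}(1-\eta\ell)^{2j}.
$$

Let $J=\lceil1/(4\eta\ell)\rceil$. Each of the first $J$ summands is at least $\frac12$. Hence $\ell^2\mathbb Ey_t^2\ge\eta\ell\sigma^2/(8n)$ for $t\ge J$. By (9), $T\ge2J$. Success therefore requires

$$
\frac1\eta\ge\frac{\ell\sigma^2}{16n\epsilon^2}. \tag{10}
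$$

*Step 3: compression limits $\eta$.* Define

$$
\theta_0=\max\Big\{\frac\sigma{\sqrt K},\frac{\sqrt{\ell\Delta}}{2K}\Big\},\qquad m=\max\Big\{1,\Big\lfloor\frac{\theta_0}{2\epsilon}\Big\rfloor\Big\},\qquad\theta=(2m-1)\epsilon .
$$

We show that $\eta<4\pi/(m\ell)$. Suppose otherwise. In the spirit of [8], we build a loss that has the same gradient at every iterate.

There is an integer multiple $\omega$ of $\pi/(m\epsilon\eta)$ with $\ell/4\le2\epsilon\omega\le\ell/2$. Set $\psi(y)=-(2\epsilon/\omega)\sin(\omega y)$. This function is $\ell/2$-smooth, and its gap is at most $16\epsilon^2/\ell\le\Delta/2$. Its derivative equals $-2\epsilon$ on the lattice $2m\epsilon\eta\,\mathbb Z$.

It suffices to arrange that, with probability at least $\frac12$, every worker sends coordinate $y$ exactly in every $m$-th round. Then $y_t$ stays on the lattice, and $\mathcal E_T\ge2\epsilon^2$, a contradiction.

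If $m=1$, take $f_i=\psi(y)$ with exact gradients. Now let $m\ge2$, so that $\theta\le\theta_0$. While $y_t$ stays on the lattice, the accumulated $y$-entry has magnitude $2j\epsilon$ after $j$ rounds of accumulation. This is below $\theta$ for $j<m$, and above $\theta$ for $j=m$. We add decoy coordinates that compete with it.

- *Case $\theta_0=\sigma/\sqrt K$.* Take $f_i=\psi(y)$, and add $nT^2$ blocks of $K$ decoys. The noise selects a uniform block and a uniform sign, and equals $\pm\theta$ on that block. Its variance is $K\theta^2\le\sigma^2$. With probability at least $\frac12$, no worker selects the same block twice. On this event, every compressor input has at least $K$ decoys of magnitude $\theta$, and none larger. So $y$ is sent exactly when $j=m$.

- *Case $\theta_0=\sqrt{\ell\Delta}/(2K)$.* Use exact gradients and $K$ decoys, whose mean we denote by $u$. Let
$$
f_i=\psi(y)+(-1)^i\,\frac{2K^2\theta^2}\ell\sin\Big(\frac{\ell u}{2K\theta}\Big).
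$$
The added term is $\ell/2$-smooth in the max norm, and its gap is at most $\Delta/2$. At $u=0$, its gradient is $(-1)^i\theta$ on each decoy. By induction, workers of opposite parity hold opposite decoy entries and select the same positions. Their decoy messages cancel, so $u$ stays zero. Every accumulated decoy has magnitude at least $\theta$, so all $K$ decoys are sent when $j<m$. When $j=m$, they therefore have magnitude exactly $\theta$, and $y$ is sent.

Thus $1/\eta>m\ell/(4\pi)$. Combining this with (9), (10) and $m\ge\max\{1,\theta_0/(4\epsilon)\}$ proves Theorem 4.

For Proposition 1, at most $d/2$ positions are sent during the first $\lfloor d/(2nK)\rfloor$ rounds. So some coordinate remains unsent with probability at least $\frac12$. Use it as $y$ in the instance of Step 1. Then $\mathcal E_T\ge2\epsilon^2$. ∎

### A.6 Proof of Theorem 5

**Lemma 4.** *Let $\kappa\ge1$ be an integer and $M=2^\kappa$. There is a function $F:\mathbb R^{M-1}\to\mathbb R$ with the following properties.*

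1. *$F(0)-\inf F\le5\kappa M$, and $\|\nabla F(x)\|_\infty\le2$ for all $x$.*
2. *$\|\nabla F(x)-\nabla F(x')\|_1\le9\kappa^2\|x-x'\|_\infty$ for all $x,x'$.*
3. *If $x_v=0$ for all $v>k$, then $\partial_vF(x)=0$ for all $v>k+1$.*
4. *If $x_{M-1}=0$, then $\|\nabla F(x)\|_2\ge1/(2\kappa)$.*

*Proof.* Take a complete binary tree with leaves $0,\dots,M-1$, in left-to-right order. Give the label $v\in\{1,\dots,M-1\}$ to the internal node that separates leaves $v-1$ and $v$. Let $I_v^-$ and $I_v^+$ be the sets of leaves in its left and right subtrees. These are intervals, ending at $v-1$ and starting at $v$ respectively.

Let $\rho(0)=0$ and $\rho'(u)=\min\{1,\max\{0,u\}\}$. Then $\rho\ge0$ and $\rho(2)=\frac32$. With $c=\kappa+3$ and the convention $x_M=0$, define for each leaf $j$

$$
\phi_j(x)=-cj-x_{j+1}-\sum_{v:\,j\in I_v^-}\rho(x_v)+\sum_{v:\,j\in I_v^+}\rho(2-x_v).
$$

We smooth the maximum of these functions as in [15]:

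$$
F(x)=\max_w\Big\{\sum_jw_j\phi_j(x)-\Psi(w)\Big\},\qquad\Psi(w)=\sum_j\Big(w_j+\frac1M\Big)\ln\Big(w_j+\frac1M\Big),
$$

where $w$ ranges over probability vectors on the leaves. The range of $\Psi$ has length at most $2\ln M$.

By Cauchy–Schwarz, $\sum_ju_j^2/(w_j+1/M)\ge\|u\|_1^2/2$. So $\Psi$ is $\frac12$-strongly convex in $\ell_1$. The maximizer $w$ is therefore unique, and it is a $2$-Lipschitz function of $(\phi_j)_j$ from $\ell_\infty$ to $\ell_1$. Moreover, $\nabla F=\sum_jw_j\nabla\phi_j$, which reads

$$
-\partial_vF=w_{v-1}+w(I_v^-)\,\rho'(x_v)+w(I_v^+)\,\rho'(2-x_v). \tag{11}
$$

If $w_j>0$, optimality gives $\phi_j-\ln(w_j+1/M)\ge\phi_k-\ln(w_k+1/M)$ for every $k$. Hence

$$
\phi_j\le\phi_k-\ln(M+1)\ \text{ for some }k\quad\Longrightarrow\quad w_j=0. \tag{12}
$$

*Property 1.* At most $j$ nodes $v$ have $j\in I_v^+$, so $\phi_j(0)\le0$. Also $\phi_{M-1}\ge-cM$ everywhere. The gap is thus at most $cM+2\ln M\le5\kappa M$. The gradient bound follows from (11).

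*Property 2.* Each leaf has $\kappa$ ancestors. So $\|\nabla\phi_j\|_1\le\kappa+1$, and $\nabla\phi_j$ is $\kappa$-Lipschitz from $\ell_\infty$ to $\ell_1$. The constant for $\nabla F$ is therefore at most $2(\kappa+1)^2+\kappa\le9\kappa^2$.

*Property 3.* Suppose $x_v=0$ for all $v>k$, and let $j>k$. In both $\phi_j$ and $\phi_k$, only the constant and the last sum remain. If $j\in I_v^+$ and $v\le k$, then also $k\in I_v^+$. At most $j-k$ other nodes have $j\in I_v^+$, and each contributes $\frac32$. Therefore

$$
\phi_j\le\phi_k-(c-\tfrac32)(j-k)\le\phi_k-\ln(M+1).
$$

By (12), $w_j=0$ for all $j>k$. Every term of (11) then vanishes when $v>k+1$.

*Property 4.* The preceding argument with $k=M-2$ gives $w_{M-1}=0$. At least one of $\rho'(x_v)$ and $\rho'(2-x_v)$ equals $1$. So (11) implies

$$
|\partial_vF|\ge w_{v-1}+\min\{w(I_v^-),w(I_v^+)\}.
$$

Walk down from the root, always entering the heavier subtree, until a leaf $j$ is reached. The $\kappa$ discarded weights and $w_j$ sum to one. One of them is thus at least $1/(\kappa+1)\ge1/(2\kappa)$. If it is the weight discarded at node $v$, apply the last display to $v$. If it is $w_j$, then $j\ne M-1$, and we apply it to $v=j+1$. ∎

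To prove the theorem, take the largest $\kappa$ with $720\kappa^52^\kappa\le N$. Then $\kappa\le\log_2N$ and $M=\Omega(N/\log^5N)$. Set $\gamma=4\kappa\epsilon$ and $\lambda=9\kappa^2\gamma/L_\infty$, and give every worker the loss $f(x)=\gamma\lambda F(x/\lambda)$.

By Lemma 4, this loss satisfies Assumption 1, and its gap is at most $720\kappa^5M\epsilon^2/L_\infty\le\Delta$. Moreover, $\|\nabla f(x)\|_2\ge2\epsilon$ whenever $x_{M-1}=0$.

We use the stochastic oracle of [2]. Let $k$ be the last nonzero index of the query, with $k=0$ at the origin. Let $q=\min\{1,4\gamma^2/\sigma^2\}$. The oracle returns $\nabla f$, except that coordinate $k+1$, if it exists, is multiplied by $b/q$. Here $b$ is an independent Bernoulli$(q)$ variable. This oracle is unbiased, and its variance is at most $4\gamma^2(1-q)/q\le\sigma^2$.

For a zero-respecting method, Property 3 shows that the largest index seen so far grows by at most one per round. It grows with conditional probability at most $\min\{1,nq\}$. Suppose that

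$$
T\le\frac{M-1}{2\min\{1,nq\}}.
$$

By Markov's inequality, the output has $\hat x_{M-1}=0$ with probability at least $\frac12$. Hence $\mathbb E\|\nabla f(\hat x)\|_2^2\ge2\epsilon^2$. Since $1/(nq)\ge\sigma^2/(64\kappa^2n\epsilon^2)$, the theorem follows. ∎

## B Discussion on the Assumptions

Euclidean smoothness alone cannot give a dimension-free rate for sparse updates. The loss $\frac12\|x-\mathbf 1/\sqrt d\|_2^2$ has $L=1$ and gap $\frac12$. Its squared gradient norm is at least $\frac12$ at every point with at most $d/2$ nonzero entries. Some further parameter is therefore necessary, such as $L_\infty$ in Corollary 1 or $G$ in Theorem 3.

The Euclidean norm in $\mathcal E_T$ cannot be replaced by the $\ell_1$ norm. The loss $\frac1{2d}\|x-\mathbf 1\|_2^2$ has $L_\infty=1$ and gap $\frac12$, yet $\|\nabla f\|_1\ge\frac12$ at the same sparse points.

Finally, the two $\epsilon^{-3}$ terms in Theorem 4 are specific to Algorithm 1. If the workers share a uniformly random sign vector $u$, the dense estimator $\langle g,u\rangle u$ is unbiased and has expected squared max norm $\|g\|_2^2$. Random projections in the style of [29] can therefore avoid these terms. They require shared randomness and dense model updates, neither of which Algorithm 1 uses.
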